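# The Price of the Common Seed in Decentralized Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In consensus-based kernel learning, such as the DKLA and COKE algorithms of Xu et al. (2021), all agents generate the same $L$ features from a common seed and then exchange vectors of length $L$. This paper asks how small $L$ can be when the features are arbitrary data-independent functions, the seed takes $s$ values, and a fraction $\delta$ of the seeds may fail.

For every kernel on a finite domain, we express the best worst-case error in approximating the unit ball of the kernel space through its linear and Kolmogorov widths. For $L\ge\log(1/\delta)$, the formula is tight up to a constant factor in $L$ and a polylogarithmic factor in the error.

For the Gaussian kernel of bandwidth $\sigma\le\sqrt d$ on $[0,1]^d$, our bounds match up to constants. With bounded labels, a regression function in the unit ball, and $e^{-\sqrt T}\le\delta\le1/2$,

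$$\Theta\left(\sqrt T\left(1+\frac{d\log(e\sqrt d/\sigma)}{1+\delta s}\right)\right)$$

features are necessary and sufficient for a linear model to reach excess risk $O(1/\sqrt T)$ from $T$ samples. The lower bound assumes $\sqrt T$ points in dimension $\lfloor d/2\rfloor$ with a well-conditioned kernel matrix. Such points exist, for example, when $d$ is large and $T$ is polynomial in $d$. Our constructions are probabilistic.

**Keywords:** Decentralized learning, random features, shared randomness, Kolmogorov widths, lower bounds.

## 1. Introduction

Agents that keep their data private cannot easily agree on a kernel expansion, because its coefficients refer to the data points. Xu et al. (2021) resolve this by describing the model in coordinates that do not depend on the data. Every agent builds the same $L$ random Fourier features from a common seed, and the network runs ADMM on the coefficients. Thus $L$ is the length of every message.

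Their Theorem 3 states that $O(\sqrt T\log(d_{\mathbf K}^\lambda/\delta))$ features give excess risk $O(1/\sqrt T)$ with probability $1-\delta$, where $d_{\mathbf K}^\lambda\le T$ is the effective dimension. This count does not grow with the input dimension. The analysis, however, treats the features as independent draws, while the algorithm derives them from a seed.

Consensus only requires the features to be common. They could be designed jointly, need not be trigonometric, and could even be fixed once and for all. We therefore ask how far the feature count can be reduced over all such designs, and how the answer depends on the seed.

### 1.1 Related work

Three lines of work bear on this question.

**Random features.** The features of Rahimi and Recht (2007) were analyzed for regression by Bach (2017), Rudi and Rosasco (2017) and Li et al. (2019). Later refinements include Defilippis et al. (2024) and Wang (2026). These analyses assume ideal randomness. Mahabadi et al. (2026) bound from below the dimension needed to approximate kernel values, a task that our lower bounds do not require the features to perform.

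**Deterministic and seed-limited designs.** Dao et al. (2017) obtain features from quadrature rules. Quasi-Monte Carlo features attain the $1/\sqrt T$ rate with $\sqrt T$ features times a power of $\log T$ whose exponent grows with $d$ (Huang et al., 2024; Huang and Huang, 2025). Uniform kernel approximation to accuracy $1/\sqrt T$ by one random draw (Sriperumbudur and Szabó, 2015) uses about $dT$ features. The sampling argument of Newman (1991) shortens a seed by a union bound over problem instances, so its seed length grows with the accuracy. Acharya et al. (2020) prove a sharp tradeoff between shared randomness and communication for distribution testing. We know of no earlier such tradeoff for kernel features.

**Widths.** The two extreme cases of our problem are accessible by classical methods. With one seed it is a Kolmogorov width problem (Kashin, 1977; Garnaev and Gluskin, 1984; Pajor and Tomczak-Jaegermann, 1986). With unlimited randomness it is close to Gaussian range finding (Halko et al., 2011) and to the relation between kernel widths and worst-case eigenvalues studied by Takhanov (2026). Our subject is the range between these cases. Borrowed proof ideas are credited where they are used.

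### 1.2 Contributions

- For every kernel on a finite domain, we determine the best error of $L$ features in approximating the unit ball, for every number of seeds and $L\ge\log(1/\delta)$. The bounds match up to a constant in $L$ and a factor $\log^5$ in the error, neither depending on the domain size (Theorem 1).
- For the Gaussian kernel, under a richness assumption, we prove a lower bound for every predictor that is linear in seed-determined features. It holds even with unlimited noiseless data and unlimited communication (Theorem 2).
- We match this bound up to constants by running COKE with sketched features. Fourier features match it up to a factor $\log^4$ (Theorem 3).

In the regime of Theorem 2, the feature count of Xu et al. can therefore be improved by its logarithmic factor and no further. Put $D=d\log(e\sqrt d/\sigma)$. A fixed feature map needs $\Theta(D\sqrt T)$ features. For large $D$, reaching $O(\sqrt T)$ takes $\log_2(D/\delta)\pm O(1)$ seed bits, independently of $T$.

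### 1.3 Organization and notation of the paper

**Organization.** Section 2 defines the problem, and Section 3 gives the constructions. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** $\|\cdot\|$ is a Euclidean or Hilbert norm, $B$ is its unit ball, and $\|\cdot\|_P$ is the $L^2(P)$ norm. Logarithms are natural unless marked. $C$ denotes absolute constants, and $u\lesssim v$ means $u\le Cv$. A set is *$t$-separated* if its points are more than $t$ apart.

## 2. Problem Statement

Let $\kappa$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$, and write $\kappa_x=\kappa(x,\cdot)$. A *learning problem* is a law of $(x,y)$ with $x\sim P$, $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$, where $\|f\|_{\mathcal H}\le1$. The excess risk of a predictor $\hat f$ is $\|\hat f-f\|_P^2$. There are $N$ agents. Agent $i$ holds $T_i$ samples, and all $T=\sum_iT_i$ samples are independent draws from this law.

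A *table* is a list of bounded measurable maps $\phi_1,\dots,\phi_s:\mathcal X\to\mathbb R^L$. The agents share a uniform seed $j\in\{1,\dots,s\}$ and output a predictor in

$$V_j=\{\theta^\top\phi_j:\theta\in\mathbb R^L\}.$$

Any feature generator with a $b$-bit seed is a table with $s=2^b$. The learning problem may depend on the table, but not on the seed. A guarantee holds with probability at least $1-\delta$ over the seed exactly when at most $\delta s$ seeds violate it.

For a linear space of functions $V$, define

$$\operatorname{err}(V,P,f)=\inf_{g\in V}\|f-g\|_P^2,\qquad \operatorname{err}(V,P)=\sup_{\|f\|_{\mathcal H}\le1}\operatorname{err}(V,P,f).$$

The first quantity bounds from below the excess risk of every algorithm with output in $V$. The second is the type of uniform error used by Bach (2017) and in Theorem 8 of Xu et al. (2021).

Let $\varepsilon^*(L,s,\delta)$ be the infimum of those $\varepsilon$ for which some table has the following property: for every $P$, at most $\delta s$ seeds have $\operatorname{err}(V_j,P)>\varepsilon$.

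## 3. Algorithm Development

This section builds two tables for the kernel $\kappa(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ on $[0,1]^d$. Each is drawn once and published. Afterwards, the seed is the only shared randomness.

### 3.1 Two feature tables

Put $\lambda=T^{-1/2}$ and $\Lambda=\sqrt d/\sigma$. Divide each axis into $\lceil\Lambda T^{1/4}\rceil$ equal intervals. Let $\pi x$ be the center of the cell containing $x$, and let $\mathcal X_0$ be the set of centers. Since $\|\kappa_x-\kappa_{x'}\|\le\|x-x'\|/\sigma$,

$$\|f-f\circ\pi\|_\infty\le\sqrt\lambda\qquad\text{whenever }\|f\|_{\mathcal H}\le1.\tag{1}$$

**Sketched table.** Factor the kernel matrix of $\mathcal X_0$ to obtain vectors $\psi(x)\in\mathbb R^p$ with $\langle\psi(x),\psi(x')\rangle=\kappa(\pi x,\pi x')$. Draw independent standard Gaussian $L\times p$ matrices $G_1,\dots,G_s$, and set

$$\phi_j(x)=\begin{cases}G_j\psi(x)/\sqrt L,&\text{if }\|G_j\psi(x)\|\le3\sqrt L,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

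**Fourier table.** Draw independent $\omega_{jl}\sim\mathcal N(0,\sigma^{-2}I)$ and $b_{jl}$ uniform on $[0,2\pi]$, and set

$$\phi_j(x)=\sqrt{2/L}\,\big(\cos(\omega_{jl}^\top\pi x+b_{jl})\big)_{l=1}^L.\tag{3}$$

Table (2) gives the optimal message length, but $p$ can be exponential in $d$. Table (3) is as cheap to evaluate as ordinary Fourier features.

### 3.2 Seeded COKE

Agent $i$ uses the local cost

$$\hat R_i(\theta)=\frac1{T_i}\sum_{t=1}^{T_i}\big(y_{i,t}-\theta^\top\phi_j(x_{i,t})\big)^2+\lambda\|\theta\|^2 .$$

Let $\hat\theta$ minimize $\sum_i\hat R_i$. The agents compute it with the iteration of Xu et al. (2021).

> **Algorithm 1: Seeded COKE at agent $i$**
>
> **Input:** table, seed $j$, neighbor set $\mathcal N_i$, penalty $\varrho$, thresholds $h(k)$.
>
> 1. Form $\hat R_i$ from $\phi_j$. Set the dual variable $\gamma_i$ and all stored broadcasts $\bar\theta_n$ to zero.
> 2. For $k=1,2,\dots$, repeat steps 3–5.
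> 3. Let $\theta_i^k$ minimize $\hat R_i(\theta)+\varrho|\mathcal N_i|\|\theta\|^2+\theta^\top\big(\gamma_i-\varrho\sum_{n\in\mathcal N_i}(\bar\theta_i+\bar\theta_n)\big)$.
> 4. If $\|\theta_i^k-\bar\theta_i\|\ge h(k)$, broadcast $\theta_i^k$ and store it as $\bar\theta_i$. Store any broadcasts received.
> 5. Add $\varrho\sum_{n\in\mathcal N_i}(\bar\theta_i-\bar\theta_n)$ to $\gamma_i$.

Suppose that the network is connected and undirected, the thresholds decay geometrically, and $\varrho>0$ is small enough. Then $\theta_i^k\to\hat\theta$ R-linearly for all strongly convex local costs with Lipschitz gradients (Liu et al., 2019; Xu et al., 2021, Theorem 5). This covers any choice of features, so it remains to study $\hat\theta$.

## 4. Theoretical Guarantees

Theorem 1 applies to every kernel on a finite domain. The other results use the following assumptions.

**Assumption 1.** The kernel is Gaussian on $[0,1]^d$, with $d\ge2$ and $\sigma\le\sqrt d$. We write $D=d\log(e\sqrt d/\sigma)$.

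**Assumption 2.** There are $k_0$ points in $[0,1]^{\lfloor d/2\rfloor}$ whose Gaussian kernel matrix, with bandwidth $\sigma$, has smallest eigenvalue at least $\gamma>0$.

**Assumption 3.** $\max_iT_i\le11\min_iT_i$.

Assumption 2 is used only for the lower bound. It excludes kernels of effectively low rank and is verified in Section 5. Assumption 3 is the balance condition of Xu et al. (2021) and is used only for the upper bound.

### 4.1 The tradeoff for an arbitrary kernel

For finite $\mathcal X$, define

$$\alpha_n=\min_{\substack{U\subset\mathcal H\\ \dim U\le n}}\ \max_{x}\ \operatorname{dist}(\kappa_x,U),\qquad \beta_n=\min_{\substack{V\subset\mathbb R^{\mathcal X}\\ \dim V\le n}}\ \max_{\|f\|_{\mathcal H}\le1}\ \min_{g\in V}\|f-g\|_\infty .$$

These are the linear and Kolmogorov widths of the unit ball in the uniform norm. Projecting $f$ onto $U$ shows that $\beta_n\le\alpha_n$.

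**Theorem 1 [Features versus seeds for every kernel].** *Let $\kappa$ be any kernel on a finite set. Let $L,s\ge1$ and $0<\delta<1$, and put*

$$m=\lfloor\delta s\rfloor+1,\qquad \eta_L^2=\max_{r\in\{1,\dots,m\}}\frac rm\,\beta_{rL}^2 .$$

*Then*

$$\varepsilon^*(L,s,\delta)\ge\max\left\{\frac{\alpha_{2L}^2}{6L},\ \frac{\eta_L^2}2\right\}.\tag{4}$$

*If $L\ge\log(1/\delta)$, then for an absolute integer constant $C$,*

$$\varepsilon^*(CL,s,\delta)\le C\left(\frac{\alpha_L^2}{L}+\eta_L^2\log^5(emL)\right).\tag{5}$$

**Proof.** See Appendix A.

**Remark 1.** The term $\eta_L^2$ comes from a simple attack. Split $m$ seeds into groups of $r$, find a hard distribution for the $rL$ features of each group, and mix these distributions. The term $\alpha^2/L$ is present even with unlimited randomness. Theorem 1 says that, up to logarithms, no kernel has a further obstruction.

### 4.2 Lower bound for the Gaussian kernel

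In the next result, both the distribution and the target are fixed before the seed is drawn.

**Theorem 2 [Necessary number of features].** *Under Assumptions 1 and 2, there is $c>0$, depending only on $\gamma$, with the following property. Let $0<\delta\le1/2$ and $1/k_0\le\varepsilon\le c$. Suppose that for every $P$ and every $\|f\|_{\mathcal H}\le1$, at most $\delta s$ seeds of a given table have $\operatorname{err}(V_j,P,f)>\varepsilon$. Then*

$$L\ge\frac c\varepsilon\left(1+\frac D{1+\delta s}\right).$$

**Proof.** See Appendix B.

**Remark 2.** The first part of the proof, applied to all $s$ seeds, gives $L\ge cD/(s\varepsilon)$ even if the agents may select the best map in the table after seeing the learning problem.

### 4.3 Generalization of seeded COKE

**Theorem 3 [Sufficient number of features].** *Let Assumptions 1 and 3 hold, and let $s\ge1$ and $0<\delta<1$. Call a table good if, for every learning problem, all but at most $\delta s$ seeds satisfy*

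$$\mathbb E\,\|\hat\theta^\top\phi_j-f\|_P^2\le C_0/\sqrt T,$$

*where the expectation is over the samples. For suitable absolute constants $C_0,C\ge1$, the following hold.*

*(a) The sketched table is good with probability at least $1-2e^{-L/64}$ if*

$$L\ge C\sqrt T\left(1+\frac D{1+\delta s}\right)+C\log\frac1\delta .$$

*(b) The Fourier table is good with probability at least $1-1/L$ if*

$$L\ge C\sqrt T\left(1+\frac D{1+\delta s}\right)\log^4(esL).$$

**Proof.** See Appendix C.

Combining part (a) with Theorem 2 at $\varepsilon=A/\sqrt T$ gives the exact order.

**Corollary 4 [Optimal message length].** *Let Assumptions 1–3 hold with $k_0\ge\sqrt T$. Let $A\ge C_0$, $\sqrt T\ge A/c$ and $e^{-\sqrt T}\le\delta\le1/2$. Consider all tables and all algorithms with output in $V_j$. The least $L$ that gives expected excess risk at most $A/\sqrt T$ on every learning problem, with probability at least $1-\delta$ over the seed, is*

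$$\Theta\left(\sqrt T\left(1+\frac D{1+\delta s}\right)\right),$$

*with constants depending only on $A$ and $\gamma$.*

**Remark 3.** Up to constants, the first $\log_2(1/\delta)$ seed bits save nothing. Each of the next $\log_2D$ bits halves the message length. Further bits again save nothing. In typical settings the required seed is therefore short. The full factor $D$ is incurred when one fixed map must serve every problem, as when the data may depend on a seed that has already been published.

## 5. Examples

**Narrow bandwidth or high dimension.** Comparing volumes shows that $[0,1]^n$ has an $r$-separated subset of size at least

$$\big(\sqrt n/(r\sqrt{2\pi e})\big)^n.\tag{6}$$

Take $n=\lfloor d/2\rfloor\ge d/3$ and $r=\sigma\sqrt{2\log(2k_0)}$. The off-diagonal kernel values are then at most $1/(2k_0)$. Hence Assumption 2 holds with $\gamma=1/2$ whenever

$$\sqrt d/\sigma\ge11\,k_0^{3/d}\sqrt{\log(2k_0)}.$$

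For $\sigma=1$ and $k_0=\lceil\sqrt T\rceil$, it suffices that $d\ge C\log(eT)$.

**Wide bandwidth.** Let $\sigma\le\sqrt d$ be arbitrary, and let $q$ be a positive integer with $d\ge6q$. Take $q$ blocks of $h$ coordinates, where $h$ is the largest power of two not exceeding $\lfloor d/2\rfloor/q$. Then $h\ge d/(6q)$.

In each block use the $h$ binary Hadamard words, whose pairwise squared distances are $h/2$. Their kernel matrix is $(1-\nu)I+\nu\mathbf 1\mathbf 1^\top$ with $\nu\le e^{-1/(24q)}$. The product set satisfies Assumption 2 with

$$k_0\ge(d/(6q))^q,\qquad\gamma=(1-e^{-1/(24q)})^q.$$

Thus $k_0\ge\sqrt T$ whenever $T\le d^q$ and $d\ge36q^2$.

**Linear kernel.** Let $\mathcal X$ be a finite $1/2$-net of the unit sphere of $\mathbb R^d$. The unit ball of $\mathcal H$ contains the uniform-norm ball of radius $1/2$ of a $d$-dimensional space. For $n<d$, the $n$-width of such a ball equals its radius (Pinkus, 1985, Chapter II). So $1/2\le\beta_n\le1$ for $n<d$, and $\beta_n=0$ otherwise.

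For $L<d/2$, it follows that $\eta_L^2$ has order $\min\{1,d/(mL)\}$, attained at $r$ of order $\min\{m,d/L\}$. The intermediate group sizes in Theorem 1 therefore cannot be omitted.

## 6. Concluding Remarks

We have determined how the number of data-independent features depends on the length of the common seed. The answer is tight up to logarithms for uniform approximation with any kernel on a finite domain. It is tight up to constants for Gaussian kernel regression under Assumptions 1–3.

The lower bounds concern the dimension of a linear model. They do not cover features constructed from the data, and they do not bound the number of transmissions. It remains open to construct optimal tables explicitly and to decide which logarithms in (5) and Theorem 3(b) are necessary.

## Appendix A. Proof of Theorem 1

Let $g$ be a standard Gaussian vector, and write $w(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle$. We use symmetrization, the Rademacher contraction principle, and the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018). In them, $S\subset aB$ and $H(\tau)$ is the logarithm of the $\tau$-covering number of $S$.

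- **Finite sets and Dudley's bound.** $w(S)\le a\sqrt{2\log|S|}$ and $w(S)\lesssim\int_0^a\sqrt{H(\tau)}\,d\tau$.
- **Chevet's inequality.** A standard Gaussian matrix $\Gamma$ with $n$ rows satisfies $\mathbb E\sup_{z\in S}\|\Gamma z\|\le a\sqrt n+w(S)$.
- **Sudakov–Fernique.** If linear maps satisfy $\|Mz\|\le\|M'z\|$ for all $z$, then $w(MS)\le w(M'S)$.
- **Concentration.** A $\rho$-Lipschitz function of $g$ has variance at most $\rho^2$. It deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/(2\rho^2)}$.

### A.1 Duality and two lemmas

For $u\in\mathbb R^{\mathcal X}$, put $\mathcal Au=\sum_xu(x)\kappa_x$. By $\ell_1$–$\ell_\infty$ duality,

$$\beta(V):=\max_{\|f\|\le1}\min_{g\in V}\|f-g\|_\infty=\max\{\|\mathcal Au\|:u\in V^\perp,\ \|u\|_1\le1\}.\tag{7}$$

If $\beta(V)>0$, take a maximizer $u$ and set $P=|u|$ and $f=\mathcal Au/\|\mathcal Au\|$. Every $g\in V$ satisfies $\|f-g\|_P\ge\sum_xu(x)(f-g)(x)=\beta(V)$. Hence there is always a pair $(P,f)$ with

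$$\operatorname{err}(V,P,f)\ge\beta(V)^2.\tag{8}$$

The first lemma is a version of the usual volume argument for widths; compare Foucart et al. (2010).

**Lemma 1.** *Let $\rho,t>0$ with $t\ge6\beta_n$. Every $t$-separated subset of $\{\mathcal Au:\|u\|_1\le1\}\cap\rho B$ has at most $(1+4\rho/t)^n$ points.*

**Proof.** We may assume $\tau:=t/(2\rho)<1$, since otherwise there is at most one point. Let $V$ attain $\beta_n$. Lift the points to the unit ball of the norm $\max\{\|u\|_1,\|\mathcal Au\|/\rho\}$.

The quotient by $V^\perp$ has dimension at most $n$. If there were more than $(1+2/\tau)^n$ points, comparing volumes in the quotient would give two lifts with $u-u'=v+y$, where $v\in V^\perp$ and $y$ has norm at most $\tau$. Then $\|v\|_1\le3$. By (7), $\|\mathcal A(u-u')\|\le3\beta_n+\tau\rho\le t$, a contradiction. ∎

The second lemma extends the escape argument of Gordon (1988) to many seeds. Because the failing seeds share one distribution, the width of the domain is charged only once.

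**Lemma 2.** *Let $\mathcal X$ be finite and $\psi:\mathcal X\to\mathbb R^p$. Suppose $\|\psi(x)\|\le a$ with $a>0$, and $w(\psi(\mathcal X))\le w$. Let*

$$1\le m\le s,\qquad L\ge64\log(es/m),\qquad \varepsilon=64(a+w/\sqrt m)^2/L .$$

*Draw independent standard Gaussian $L\times p$ matrices $G_1,\dots,G_s$. With probability at least $1-e^{-mL/64}$, for every $P$, fewer than $m$ indices $j$ violate*

$$\max_{\|h\|\le1}\ \min_{\|\theta\|\le4}\ \big\|\langle h,\psi\rangle-\theta^\top G_j\psi/\sqrt L\big\|_P^2\le\varepsilon.\tag{9}$$

**Proof.** Suppose $j$ violates (9). Write the $L^2(P)$ norm as a maximum over $\|v\|_P\le1$, and exchange this maximum with the minimum over $\theta$. We obtain such a $v$ for which $z=\mathbb E_P[v\psi]$ satisfies

$$\|z\|>\sqrt\varepsilon+4\|G_jz\|/\sqrt L.\tag{10}$$

After rescaling, there is a unit vector $z_j=\mathbb E_P[v_j\psi]$ with $\|v_j\|_P\le\varepsilon^{-1/2}$ and $\|G_jz_j\|_1\le\sqrt L\,\|G_jz_j\|<L/4$.

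Let $Z$ be the set of all $m$-tuples of unit vectors of the form $\mathbb E_P[v_j\psi]$, with $\|v_j\|_P\le\varepsilon^{-1/2}$ and an arbitrary common $P$. This set is not random, and we may assume it is nonempty. For a tuple in $Z$, Cauchy–Schwarz gives

$$\sum_{j=1}^m\langle g_j,z_j\rangle\le\sqrt{m/\varepsilon}\ \max_x\Big(\sum_{j=1}^m\langle g_j,\psi(x)\rangle^2\Big)^{1/2}.$$

By Chevet's inequality, $w(Z)\le\sqrt{m/\varepsilon}\,(a\sqrt m+w)=m\sqrt L/8$.

Fix $m$ indices, and let $F=\inf_Z\sum_j\|G_jz_j\|_1$, summed over these indices. Symmetrization and contraction over the $mL$ independent rows give

$$\mathbb EF\ge mL\sqrt{2/\pi}-2\sqrt L\,w(Z)\ge mL/2 .$$

The function $F$ is $\sqrt{mL}$-Lipschitz in the matrix entries, so $\Pr(F\le mL/4)\le e^{-mL/32}$. If all $m$ indices violate (9) for a common $P$, then $F<mL/4$. There are at most $(es/m)^m\le e^{mL/64}$ sets of indices, and a union bound finishes the proof. ∎

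### A.2 The lower bound (4)

Assume $\alpha_{2L}>0$, and choose $2L+1$ points whose kernel matrix $\mathbf K$ has maximal determinant. This determinant is positive. By maximality, each chosen section is as far as any $\kappa_x$ from the span of the other $2L$. That distance is therefore at least $\alpha_{2L}$.

It follows that $(\mathbf K^{-1})_{ii}\le\alpha_{2L}^{-2}$. The $(L+1)$-th largest eigenvalue $\mu$ of $\mathbf K$ thus satisfies

$$(L+1)/\mu\le\operatorname{tr}\mathbf K^{-1}\le(2L+1)/\alpha_{2L}^2 .$$

On these points, the unit ball of $\mathcal H$ is the ellipsoid $\mathbf K^{1/2}B$, which contains an $(L+1)$-dimensional ball of radius $\sqrt\mu$. For the uniform distribution $P$ on the points, every seed has

$$\operatorname{err}(V_j,P)\ge\mu/(2L+1)\ge\alpha_{2L}^2/(6L).$$

Next fix $r\le m$. Split the first $m$ seeds into $\lceil m/r\rceil\le2m/r$ groups of size at most $r$. Apply (8) to the sum of the spaces in each group, and let $P$ be the uniform mixture of the resulting distributions. Each of these $m>\delta s$ seeds has $\operatorname{err}(V_j,P)\ge\frac r{2m}\beta_{rL}^2$. ∎

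### A.3 The upper bound (5)

The plan is to round the inputs and remove $O(L)$ directions, so that what remains has small Gaussian width. Lemma 2 then applies.

The case $\alpha_L=0$ is trivial. Otherwise put

$$a=\alpha_L,\qquad n=mL,\qquad \ell=\log(en),\qquad \eta=\max\{\eta_L,a/n\},\qquad t=6\eta,$$

$$W=\eta\sqrt n\,\ell^{3/2},\qquad \rho=W/\sqrt L,\qquad q=\lceil\log_2(2n^2)\rceil\lesssim\ell .$$

By the definition of $\eta_L$,

$$6\beta_{rL}\le t\sqrt{m/r}\qquad(1\le r\le m).\tag{11}$$

**Step 1: rounding.** Let $U$ attain $\alpha_L$, and let $\psi_0(x)$ be the projection of $\kappa_x$ onto $U^\perp$. Then $\|\psi_0(x)\|\le a$. By (7), projection does not increase any $\beta_k$, so Lemma 1 applies with $\psi_0(x)$ in place of $\kappa_x$.

Choose a maximal $t$-separated subset of $\psi_0(\mathcal X)$, and let $\psi_1(x)$ be a point of it within distance $t$ of $\psi_0(x)$. Define

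$$K=\operatorname{conv}(\pm\psi_1(\mathcal X)),\qquad \|y\|_\circ=\max_{z\in K}\langle y,z\rangle\le a\|y\| .$$

Let $\mathcal M$ consist of $\pm\psi_1(\mathcal X)$ together with a maximal $t$-separated subset of $K$. Lemma 1 and (11) with $r=m$ give $|\mathcal M|\le3(1+n)^n$. Hence $\log|\mathcal M|\lesssim n\ell$.

**Step 2: $w(K\cap\rho B)\lesssim W$.** We first compare $K$ with its net. This comparison is a form of the geometric lemma of Milman and Szarek (2000), and we prove the version needed.

Write the midpoint of each pair in $\mathcal M$ as a point of $\mathcal M$ plus a remainder of norm at most $t$. Let $\mathcal D$ be the set of these remainders, so $|\mathcal D|\le|\mathcal M|^2$. By induction on $k$, every average of $2^k$ points of $\mathcal M$ lies in $\mathcal M+k\operatorname{conv}\mathcal D$.

Fix a vector $g$ and a point $z\in K\cap\rho B$. As in Maurey's empirical method, let $\bar z$ be the average of $2^q$ independent points of $\pm\psi_1(\mathcal X)$, each with mean $z$. Then

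$$\mathbb E\left[\frac{\|\bar z-z\|^2}{a^2}+\frac{\langle g,\bar z-z\rangle^2}{\|g\|_\circ^2}\right]\le2^{1-q}\le n^{-2},$$

where the second term is omitted if $\|g\|_\circ=0$. Some outcome therefore has $\|\bar z-z\|\le a/n\le t$ and $|\langle g,\bar z-z\rangle|\le\|g\|_\circ/n$.

In the decomposition of this $\bar z$, the point of $\mathcal M$ has norm at most $\rho':=\rho+(q+1)t\lesssim\rho$. Maximizing over $z$ and averaging over $g$ gives

$$w(K\cap\rho B)\le w(\mathcal M\cap\rho'B)+q\,w(\mathcal D)+w(K)/n .$$

By the bound for finite sets, the last two terms are $\lesssim(qt+a/n)\sqrt{n\ell}\lesssim W$.

The entropy of $\mathcal M\cap\rho'B$ satisfies

$$H(\tau)\lesssim\begin{cases}n\ell,&\tau<t,\\ n\ell\,t^2/\tau^2,&t\le\tau\le t\sqrt m,\\ L\log(1+4\rho'/\tau),&\tau>t\sqrt m.\end{cases}$$

The first line uses the size of $\mathcal M$. The second uses Lemma 1 and (11) with $r=\lceil mt^2/\tau^2\rceil$, together with $\log(1+4\rho'/t)\lesssim\ell$. The third uses $r=1$. Dudley's bound now gives

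$$w(\mathcal M\cap\rho'B)\lesssim t\sqrt{n\ell}\,(1+\log m)+\rho'\sqrt L\lesssim W.$$

**Step 3: some orthogonal projection $Q$ of corank $O(L)$ has $w(QK)\lesssim\ell W$.** We use the polynomial argument behind the $K$-convexity estimate of Pisier (1989). See Creutzig (2002) for related comparisons of linear and nonlinear Gaussian approximation.

The support function of $K\cap\rho B$ is

$$\chi(g)=\min_v\big(\|g-v\|_\circ+\rho\|v\|\big).$$

It is $\rho$-Lipschitz and $\rho\le W$, so Step 2 gives $\mathbb E\chi^2\lesssim W^2$. Let $v(g)$ be the unique minimizer of $\|g-v\|_\circ^2+\rho^2\|v\|^2$. It is continuous in $g$, and the minimum is at most $\chi(g)^2$. With the seminorm $[h]=(\mathbb E\|h(g)\|_\circ^2)^{1/2}$, we get

$$[g-v]\lesssim W,\qquad\mathbb E\|v\|^2\lesssim L .$$

Expand $v=\sum_{k\ge0}v_k$ by Hermite degree. Then $v_1(g)=Sg$ for a matrix $S$ with $\|S\|_F^2\lesssim L$.

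For $|\zeta|\le1$, let $O_\zeta h(g)=\mathbb E_{g'}h(\zeta g+\sqrt{1-\zeta^2}\,g')$, where $g'$ is an independent copy of $g$. This operator multiplies degree $k$ by $\zeta^k$. By Jensen's inequality it does not increase $[\cdot]$. Consider the polynomial

$$R(\zeta)=\zeta g-\sum_{k\le q}\zeta^kv_k=O_\zeta(g-v)+\sum_{k>q}\zeta^kv_k .$$

For $|\zeta|\le1/2$, orthogonality of the $v_k$ gives $[R(\zeta)]\lesssim W+a2^{-q}\sqrt L\lesssim W$.

Bernstein's inequality states that a real polynomial $p$ of degree at most $q$ has $|p'(0)|\le2q\max_{|\zeta|\le1/2}|p(\zeta)|$. By Hahn–Banach, the same holds for polynomials with values in a seminormed space. Since $R'(0)=(I-S)g$,

$$w\big((I-S^\top)K\big)\le[(I-S)g]\lesssim\ell W .$$

Let $E$ be spanned by the right singular vectors of $I-S^\top$ with singular value below $1/2$. Each unit vector $z\in E$ has $\|S^\top z\|>1/2$, so $\dim E\le4\|S\|_F^2\lesssim L$. Let $Q$ project onto $E^\perp$. Then $\|Qz\|\le2\|(I-S^\top)z\|$ for every $z$, and Sudakov–Fernique gives $w(QK)\lesssim\ell W$.

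**Step 4: the table.** For $\|f\|\le1$, write

$$f(x)=\langle f,\kappa_x-\psi_0(x)\rangle+\langle f,(I-Q)\psi_1(x)\rangle+\langle f,Q\psi_1(x)\rangle+\langle f,\psi_0(x)-\psi_1(x)\rangle .$$

The first two terms lie in a fixed space of functions of dimension $O(L)$. We include this space in every $V_j$. The last term is at most $t$ in absolute value.

For the third term, apply Lemma 2 to $\psi=Q\psi_1$ with $128L$ rows. This is allowed because $\log(es/m)\le1+\log(1/\delta)\le2L$. We obtain a table for which, for every $P$, all but at most $m-1\le\delta s$ seeds satisfy

$$\operatorname{err}(V_j,P)\lesssim t^2+\frac{a^2}L+\frac{\ell^2W^2}{mL}\lesssim\frac{a^2}L+\eta^2\ell^5 .$$

Finally, $(a/n)^2\ell^5\lesssim a^2/L$, so $\eta$ may be replaced by $\eta_L$. ∎

## Appendix B. Proof of Theorem 2

Put

$$c_0=2-2e^{-1/20000},\qquad c_1=\tfrac12\sqrt{\gamma c_0},\qquad k=\lfloor c_1^2/(36\varepsilon)\rfloor .$$

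We take $c\le c_1^2/36$. Since $\gamma\le1$, this gives $c_1^2/(72\varepsilon)\le k\le k_0$. Let $x_1,\dots,x_k$ be points from Assumption 2.

**The term in $D$.** By (6), the cube $[0,1]^{\lceil d/2\rceil}$ contains a $(\sigma/100)$-separated set $z_1,\dots,z_M$ with $M\ge(17\Lambda)^{\lceil d/2\rceil}$. Hence $\log(M/4)\ge D/2$. Distinct points of this set satisfy $\|\kappa_z\pm\kappa_{z'}\|^2\ge c_0$. We work on the finite domain $\{(x_i,z_l)\}$, where $\kappa_{(x,z)}=\kappa_x\otimes\kappa_z$.

A Hamming ball of radius $k/2$ in $\{1,\dots,M\}^k$ has at most $2^kM^{k/2}$ words. Greedy selection therefore gives at least $(M/4)^{k/2}\ge e^{kD/4}$ words with pairwise distance at least $k/2$.

For each selected word $u$, choose signs $\xi_i(u)$ so that

$$Y_u=\frac1k\sum_{i=1}^k\xi_i(u)\,\kappa_{x_i}\otimes\kappa_{z_{u_i}}$$

has squared norm at most $1/k$. Such signs exist because random signs give exactly $1/k$ on average. Assumption 2 implies $\|\sum_i\kappa_{x_i}\otimes h_i\|^2\ge\gamma\sum_i\|h_i\|^2$ for all vectors $h_i$. Consequently, distinct selected words satisfy

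$$\|Y_u-Y_{u'}\|^2\ge\gamma c_0/(2k)>c_1^2/k .$$

Let $m=\lfloor\delta s\rfloor+1$, and let $V$ be the restriction of $V_1+\dots+V_m$ to the finite domain. If $\beta(V)^2>\varepsilon$, then (8) gives one pair $(P,f)$ on which $m$ seeds fail. This $f$ is a combination of kernel sections, so it extends to the cube with the same norm. That contradicts the hypothesis.

Hence $6\beta_{mL}\le6\sqrt\varepsilon\le c_1/\sqrt k$. Lemma 1 with $\rho=1/\sqrt k$ and $t=c_1/\sqrt k$ yields $e^{kD/4}\le(1+4/c_1)^{mL}$. Therefore

$$L\ge\frac{kD}{4(1+\delta s)\log(1+4/c_1)}.\tag{12}$$

**The remaining term.** Let $P$ be uniform on the points $(x_i,z_1)$. For $\xi\in\{\pm1\}^k$, let $f_\xi$ be the minimum-norm interpolant of the values $\xi_i\sqrt{\gamma/k}$. Assumption 2 gives $\|f_\xi\|\le1$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^k$ onto the restriction of $V_j$. Then

$$\operatorname{err}(V_j,P,f_\xi)=\frac{\gamma}{k^2}\big(k-\|\Pi_j\xi\|^2\big).$$

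For uniform $\xi$, we have $\mathbb E\|\Pi_j\xi\|^2\le L$. If $L<k/4$, Markov's inequality shows that the error exceeds $\gamma/(2k)\ge\varepsilon$ with probability greater than $1/2$. Some fixed $\xi$ then makes more than half of the seeds fail, a contradiction. Thus $L\ge k/4$, and averaging this bound with (12) proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We first reduce learning to approximation by a leave-one-out argument in the manner of Zhang (2003).

**Lemma 3.** *Let Assumption 3 hold. Suppose $\|\phi_j(x)\|\le3$ for all $x$, and some $\theta$ with $\|\theta\|\le4$ has $\|f-\theta^\top\phi_j\|_P^2\le5\lambda$. Then $\mathbb E\|\hat\theta^\top\phi_j-f\|_P^2\lesssim\lambda$.*

**Proof.** Number the samples $t=1,\dots,T$. After division by $N$, the objective is

$$J(\vartheta)=\sum_tp_t\big(y_t-\vartheta^\top\phi_j(x_t)\big)^2+\lambda\|\vartheta\|^2,\qquad\sum_tp_t=1,\quad p_t\le11/T .$$

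Let $r_t=y_t-\hat\theta^\top\phi_j(x_t)$, and let $\hat\theta^{(t)}$ be the minimizer with term $t$ deleted. The normal equations give

$$\hat\theta-\hat\theta^{(t)}=p_tr_t\Big(\lambda I+\sum_{u\ne t}p_u\phi_j(x_u)\phi_j(x_u)^\top\Big)^{-1}\phi_j(x_t).$$

So the two predictors differ everywhere by at most $\zeta|r_t|$, where $\zeta=99/(\lambda T)=99\lambda$.

Write $\mathcal E(\vartheta)=\mathbb E(y-\vartheta^\top\phi_j(x))^2$. Since $\hat\theta^{(t)}$ is independent of sample $t$, we have $\mathbb E\,\mathcal E(\hat\theta^{(t)})\le(1+\zeta)^2\mathbb Er_t^2$. Minkowski's inequality then gives $\mathbb E\,\mathcal E(\hat\theta)\le(1+2\zeta)^2\mathbb Er_t^2$.

Average over $t$ with weights $p_t$. Because $\sum_tp_tr_t^2\le\min\{J(\theta),J(0)\}$ and $J(0)\le1$,

$$\mathbb E\,\mathcal E(\hat\theta)\le\mathcal E(\theta)+16\lambda+4\zeta+4\zeta^2 .$$

Subtracting $\mathbb E(y-f(x))^2$ proves the claim. ∎

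**Proof of part (a).** Put $m=\lfloor\delta s/2\rfloor+1$. Then $m\ge(1+\delta s)/3$ and $s/m\le2/\delta$.

The set $\psi(\mathcal X)$ consists of finitely many unit vectors. For $\tau\le1$, its $\tau$-covering number is at most $(2\Lambda/\tau)^d$. By Dudley's bound, its width $w$ satisfies $w^2\lesssim D$. For large $C$, Lemma 2 therefore applies with $a=1$ and $\varepsilon\le\lambda$.

It remains to control the truncation in (2). Put $r=\lceil\lambda m\rceil\le m$, so that $rL\ge w^2$. Stack any $r$ of the matrices into one matrix $\Gamma$. Chevet's inequality and concentration give

$$\Pr\Big(\max_x\|\Gamma\psi(x)\|>3\sqrt{rL}\Big)\le e^{-rL/2}.$$

Also $\log(es/r)\le\log(2e/(\delta\lambda))\le L/4$. By a union bound, with probability at least $1-e^{-L/4}$, every $x$ is truncated by at most $r-1<\lambda m$ seeds.

Let $S_j$ be the set of inputs truncated by seed $j$. On this event, $\sum_jP(S_j)<\lambda m$ for every $P$. So fewer than $m$ seeds have $P(S_j)\ge\lambda$.

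On both events, for every $P$, all but at most $2(m-1)\le\delta s$ seeds satisfy both (9) and $P(S_j)<\lambda$. Fix such a seed. We have $f\circ\pi=\langle h,\psi\rangle$ with $\|h\|\le1$, and $|f|\le1$. By (1) and (9), some $\theta$ with $\|\theta\|\le4$ satisfies

$$\|f-\theta^\top\phi_j\|_P^2\le(2\sqrt\lambda)^2+P(S_j)\le5\lambda .$$

Lemma 3 finishes the proof. ∎

**Proof of part (b).** We use the following consequence of Srebro et al. (2010, Theorem 1). Let $\mathcal F$ be a class of functions bounded by $\sqrt2$, with worst-case Rademacher complexity

$$\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E_\xi\sup_{h\in\mathcal F}\frac1n\Big|\sum_i\xi_ih(z_i)\Big| .$$

With probability at least $1-e^{-u}$ over $n$ i.i.d. points, every $h\in\mathcal F$ satisfies

$$\mathbb Eh^2\le2\,\hat{\mathbb E}h^2+C\big(\mathfrak R_n^2\log^3(en)+u/n\big),\tag{13}$$

where $\hat{\mathbb E}$ is the sample mean.

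Put $m=\lfloor\delta s\rfloor+1$. Absorb the phase into $\omega$, and let $\varphi(x,\omega)$ denote the feature $\sqrt2\cos(\cdot)$ evaluated at $\pi x$. Call $j$ *bad* for $P$ if, for some $\|f\|\le1$, no $\theta$ with $\|\theta\|\le4$ has $\|f\circ\pi-\theta^\top\phi_j\|_P^2\le\lambda$.

Since $\mathbb E_\omega\varphi(x,\omega)\varphi(x',\omega)=\kappa(\pi x,\pi x')$, the duality argument for (10) applies. For a bad seed, it gives $v_j$ with $\|v_j\|_P\le1$ such that $h(j,\omega)=\mathbb E_P[v_j(x)\varphi(x,\omega)]$ satisfies

$$\mathbb E_\omega h(j,\omega)^2>\lambda+\frac{16}L\sum_{l=1}^Lh(j,\omega_{jl})^2.\tag{14}$$

Fix a set $I$ of $m$ seeds. Let $\mathcal F$ consist of all functions of this form on pairs $(j,\omega)$ with $j\in I$, over every common $P$ and all $\|v_j\|_P\le1$. These functions are bounded by $\sqrt2$.

To bound $\mathfrak R_n$, take any $n$ pairs $(j_i,\omega_i)$, of which $n_j$ have index $j$. Put $Z_j(x)=\sum_{i:j_i=j}\xi_i\varphi(x,\omega_i)$. Then

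$$\Big|\sum_i\xi_ih(j_i,\omega_i)\Big|\le\sum_j\|Z_j\|_P\le\sqrt n\,\Big(\max_{x\in\mathcal X_0}\sum_{j:n_j>0}\frac{Z_j(x)^2}{n_j}\Big)^{1/2}.$$

For fixed $x$, the $Z_j(x)$ are independent and sub-Gaussian with variance proxy $2n_j$. Hence $\mathbb E\exp(Z_j(x)^2/(8n_j))\le\sqrt2$. Bounding the maximum through these exponential moments gives

$$\mathfrak R_n^2\le\frac{8(m+\log|\mathcal X_0|)}n\lesssim\frac{m+D\log(eT)}n .$$

Take $n=\lceil mL/4\rceil$ and $u=m\log(es)+\log(2L)$. The hypothesis on $L$ implies $T\le L^2$ and makes the last term of (13) at most $\lambda$.

Draw $n$ independent uniform indices from $I$. Pair each with the next unused frequency of that seed, adding fresh frequencies if necessary. The resulting pairs are i.i.d. Since $L\ge C\log(em)$, Chernoff's bound shows that, with probability at least $1/2$, no index occurs more than $L$ times. This event is independent of the table.

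Suppose that this event occurs and that all seeds in $I$ are bad for a common $P$. Averaging (14) over $I$ gives $\mathbb Eh^2>\lambda+4\hat{\mathbb E}h^2$, which violates (13). Thus the probability that all seeds in $I$ are bad for some common $P$ is at most $2e^{-u}$. A union bound over at most $s^m$ sets $I$ gives total probability at most $1/L$.

Outside this event, every $P$ has at most $m-1\le\delta s$ bad seeds. For the other seeds, (1) gives approximation error at most $4\lambda$, and $\|\phi_j\|\le\sqrt2$. Lemma 3 finishes the proof. ∎
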